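\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rsc}{\mathcal{R}^{rsc}}
\newcommand{\rrc}{\mathcal{R}^{rrc}}

\begin{document}

\title{\bf Strategy-proof Selling with Infinitely Many Bundles:\\ Thin Ranges and Linked Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller offers bundles $(t,q)$ of a payment and an allocation to a buyer whose preference need not be quasilinear. On a rich single-crossing domain, \citet{Ga} characterizes strategy-proofness by two axioms, monotonicity of the mechanism and continuity of its indirect preference correspondence. He assumes that the range is finite, or countable and closed with finitely many limit points. We find the exact condition on the range. Call a set \emph{thin} if between any two indifference sets of any preference in the domain there is a third that misses it. On a rich single-crossing domain, if $X$ is the range of a mechanism satisfying the two axioms, then all such mechanisms with range $X$ are strategy-proof if and only if $X$ is thin. Every countable set is thin, and so is every set of zero length when utilities are locally Lipschitz. With a weak form of monotonicity, sufficiency extends to every compact metric space of allocations and every \emph{linked} domain, that is, one in which any two preferences are joined by a single-crossing path. This includes all convex families of continuous utilities that decrease strictly in the payment. Adding an ordinal tangency condition, we characterize strategy-proofness with no restriction on the range, both on rich single-crossing domains and on linked domains with finite willingness to pay.
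\end{abstract}

\noindent{\bf Key words}: strategy-proofness, non-quasilinear preference, single-crossing, weak monotonicity, indirect preference correspondence, infinite range, Cantor set

\section{Introduction}

Suppose that the owner of a pipeline leases a share $q$ of its capacity for a fee $t$. The lessee may have to borrow to pay a large fee, so her preference over the bundles $(t,q)$ need not be linear in money. The owner does not know this preference. He commits to a mechanism that assigns a bundle to every report, and he wants the true report to be a best one. Since capacity is divisible, nothing forces his menu to be finite.

For quasilinear buyers, such mechanisms are described by monotonicity and an integral formula for payments \citep{My}. \citet{Ga} gives an ordinal description on rich single-crossing domains, in which the integral formula is replaced by a much weaker requirement: the indifference set attained by a truthful buyer must move continuously with her preference. Monotonicity and this continuity are necessary for strategy-proofness. His Theorem 3.2 shows that they are sufficient if the range is finite. His Theorem 4.1 extends this to countable closed ranges with finitely many limit points, and his Example 4.1 shows that they are not sufficient when the range is a line segment.

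This leaves three questions. For which ranges exactly do the two axioms suffice? Must the domain be single-crossing? What has to be added for the remaining ranges?

Our answers come from one fact, Theorem \ref{thm:main}. Under the two axioms, a buyer who can gain by misreporting can also reach, by other misreports, \emph{every} indifference set between the truthful one and the better one. So a single intermediate indifference set that misses the range rules out the manipulation. We call a set of bundles thin if, for each preference, the indifference sets that miss it are dense. We obtain the following results.

\begin{enumerate}
\item \emph{The range.} On any nondegenerate interval of a rich single-crossing domain, the range of a mechanism satisfying the two axioms makes them sufficient if and only if it is thin (Theorem \ref{thm:exact}). All countable ranges qualify, with no condition on closedness or limit points. So do some ranges of positive length. The axioms suffice on all rich single-crossing domains, for all mechanisms with values in a set $X$, if and only if $X$ contains no ordered Cantor set (Theorem \ref{thm:cantor}).

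\item \emph{The domain.} Sufficiency for thin ranges holds on every linked domain, with monotonicity in a weak form and allocations in any compact metric space (Theorem \ref{thm:main}). A rich single-crossing domain is topologically a line. A linked domain may have any dimension, and it may involve several goods.

\item \emph{The missing axiom.} Consider a rich single-crossing domain, or a linked domain with finite willingness to pay. A mechanism with arbitrary range is strategy-proof if and only if it satisfies the two axioms and an ordinal tangency condition outside a thin set of bundles (Corollary \ref{cor:char}). On rich single-crossing domains, continuity and tangency merge into one condition (Theorem \ref{thm:special}).
\end{enumerate}

No differentiability is assumed. If utilities are locally $\alpha$-H\"older, the axioms suffice whenever the range has zero $\alpha$-dimensional Hausdorff measure, and ``zero'' cannot be replaced by ``finite''. We also extend sufficiency for Goswami's restricted classical preferences from finite to thin ranges.

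\subsection{Related Literature}

The closest work is \citet{Ga}, from which we take the model, the continuity axiom and the basic order properties of rich single-crossing domains. \citet{Gb} develops the finite-range characterization further. \citet{Gc} approximates the revenue of strategy-proof mechanisms by that of mechanisms with finite range.

Our weak monotonicity is a version of the monotonicity of \citet{KMS}, which extends that of \citet{Bi} beyond quasilinearity. \citet{KMS} characterize strategy-proofness under richness conditions that differ from our path condition, and we do not claim to subsume their theorem. A separate literature asks when \emph{some} payment rule implements an allocation rule. See \citet{SY} and \citet{KK} for quasilinear models with finite range, and \citet{NS} and \citet{TH} for non-quasilinear models. We ask whether a given pair of rules is strategy-proof. Countable outcome sets also play a role in the revenue equivalence theorem of \citet{CO}, which compares mechanisms already known to be incentive compatible.

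Our paths are a continuous form of the paths without restoration of \citet{Sa} and \citet{Ku}, and are close to the intermediate preferences of \citet{Gr}. \citet{Ca} and \citet{KK} use line segments to pass from local to global incentive constraints. We do not assume local incentive constraints.

For a continuum of bundles, the usual criteria use derivatives of a utility function. See \citet{GL}, \citet{Mi}, \citet{Si} with the comment of \citet{Li}, and \citet[Proposition 6]{Or}. Our tangency condition is an ordinal counterpart of their first-order conditions. Finally, Lemma \ref{lem:last} is the idea behind Zygmund's monotonicity criterion \citep[Chapter VI]{Sk}. Our contribution at that point is Lemma \ref{lem:jump}, which derives the hypothesis of that criterion from the two economic axioms.

Section \ref{sec:pre} sets up the model, Section \ref{sec:sp} gives the characterizations, and Section \ref{sec:range} shows that the condition on the range is exact. Section \ref{sec:res} treats restricted classical preferences and Section \ref{sec:con} concludes. Proofs not given in the text are collected in the Appendix.

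\section{Preliminaries}\label{sec:pre}

Let $Q$ be a nonempty compact metric space of allocations, for instance $[0,1]$, $[0,1]^k$ or a finite set of packages. The set of bundles is $\Z=[0,\infty[\,\times Q$, with the sum metric $d$. For $z=(t,q)$ and $\delta\geq0$ we write $z+\delta=(t+\delta,q)$.

A preference is a complete and transitive relation $R$ on $\Z$, with strict part $P$ and indifference $I$. We put $IC(R,z)=\{x\mid xIz\}$. A preference is {\bf classical} if its upper and lower contour sets are closed and $zP(z+\delta)$ for all $z$ and all $\delta>0$. Such a preference has a continuous utility representation \citep{De}, and all representations below are continuous. A {\bf domain} $\D$ is a set of classical preferences. It has {\bf finite willingness to pay} if for every $R\in\D$ and $z\in\Z$ there is $T$ such that $zP(T,q)$ for all $q\in Q$.

\subsection{Rich Single-crossing Domains}

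Whenever we speak of single-crossing domains, $Q=[0,1]$ and preferences are also strictly increasing in $q$. Write $x<y$ if both coordinates of $x$ are smaller than those of $y$, and $x\leq y$ if $x<y$ or $x=y$. Two bundles are {\bf diagonal} if $x<y$ or $y<x$. A set is {\bf ordered} if any two of its distinct members are diagonal. If two distinct bundles are not diagonal, all preferences rank them strictly and in the same way.

\begin{defn}
A domain $\rsc$ is a {\bf rich single-crossing domain} if for every diagonal pair $x,y$ exactly one of its members is indifferent between $x$ and $y$. We denote this {\bf special preference} by $\sigma(x,y)=\sigma(y,x)$.
\end{defn}

We use the following facts from \citet[Theorem 2.1 and Lemma 3.2]{Ga}. There is a linear order $\prec$ on $\rsc$, isomorphic to that of the real line, such that for all $x<y$,
\begin{equation}\label{eq:order}
xPy\ \text{ if } R\prec\sigma(x,y),\qquad yPx\ \text{ if }\sigma(x,y)\prec R.
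\end{equation}
We give $\rsc$ the order topology. An {\bf interval} of $\rsc$ always means a nondegenerate one, and may be all of $\rsc$.

\subsection{Linked Domains}

\begin{defn}\label{def:path}
A {\bf single-crossing path} from $R$ to $R'$ in $\D$ is a family $(R_\lambda)_{\lambda\in[0,1]}$ of members of $\D$ with $R_0=R$ and $R_1=R'$ such that
\begin{itemize}
\item[(P1)] the set $\{(\lambda,x,y)\mid xP_\lambda y\}$ is open in $[0,1]\times\Z\times\Z$;
\item[(P2)] if $a<b$, $yP_0x$ and $xR_ay$, then $xP_by$.
\end{itemize}
The domain is {\bf linked} if there is such a path from each of its members to every other.
\end{defn}

By (P2), once a strict ranking of $R_0$ is lost, it is strictly reversed on the rest of the path. On a linked domain we fix one path for each ordered pair of distinct preferences, and ``path'' refers to these. The results on general linked domains hold for every such choice. On an interval of $\rsc$ we use the paths of the next lemma.

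\begin{lemma}\label{lem:linked}
The set $\{(R,x,y)\mid xPy\}$ is open in $\rsc\times\Z\times\Z$. Every homeomorphism from $[0,1]$ onto a compact interval of $\rsc$ is a single-crossing path. Hence every interval of $\rsc$ is linked.
\end{lemma}

\begin{example}[Convex families]
Let $U$ be a convex set of continuous functions on $\Z$ that decrease strictly in $t$. The preferences they represent form a linked domain. Indeed, $u_\lambda=(1-\lambda)u+\lambda u'$ is jointly continuous, which gives (P1), and $u_\lambda(y)-u_\lambda(x)$ is affine in $\lambda$, which gives (P2). This covers the domain of all classical preferences and all convex quasilinear domains of continuous valuations.
\end{example}

\begin{example}[Three parameters and an income effect]
With $Q=[0,1]$, the utilities $\theta_1q+\theta_2q^2-t-\theta_3t^2$, where all $\theta_i>0$, form a linked domain with finite willingness to pay. It is not contained in any $\rsc$: members with the same $\theta_3$ and the same $\theta_1+\theta_2$ are indifferent between $(0,0)$ and the same bundle $(t,1)$.
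\end{example}

\subsection{Thin Sets}

\begin{defn}
A set $X\subseteq\Z$ is {\bf thin} for $\D$ if for every $R\in\D$ and all bundles with $z'Pz''$, there is $z$ such that $z'PzPz''$ and $IC(R,z)\cap X=\emptyset$.
\end{defn}

\begin{lemma}\label{lem:thin}
Choose a representation $u_R$ of each $R\in\D$. Then $X$ is thin if and only if no set $u_R(X)$ contains a nondegenerate interval. In particular, countable sets are thin.
\end{lemma}

\begin{proof}
If $u_R(X)$ contains a nondegenerate interval, the definition fails for two bundles with different utilities in that interval. Conversely, suppose that it contains none, and let $z'Pz''$. For small $\delta>0$ the numbers $u_R(z'+\delta)$ fill a nondegenerate interval strictly between $u_R(z'')$ and $u_R(z')$. One of them lies outside $u_R(X)$.
\end{proof}

\section{Strategy-proof Mechanisms in Linked Domains}\label{sec:sp}

A {\bf mechanism} is a map $F:\D\to\Z$, written $F(R)=(t(R),q(R))$, with range $Rn(F)$. It is {\bf strategy-proof} if $F(R)\,R\,F(R')$ for all $R,R'\in\D$. Its {\bf indirect preference correspondence} is $V^F(R)=IC(R,F(R))$.

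On an interval of $\rsc$, call $F$ {\bf monotone} if $R\prec R'$ implies $F(R)\leq F(R')$. Every strategy-proof mechanism there is monotone \citep[Lemma 3.1]{Ga}. Goswami's second axiom is the following.
\begin{itemize}
\item[(C)] For every monotone sequence $R^n\to R$ in the domain, $F(R^n)$ converges to a bundle in $V^F(R)$.
\end{itemize}
We now give versions of the two axioms that need no order on the domain.

\begin{defn}
A mechanism $F$ is {\bf weakly monotone} if for all $R,R'\in\D$ and $t\geq0$,
\[(t,q(R'))\,I\,F(R)\quad\Longrightarrow\quad(t,q(R'))\,R'\,F(R).\]
\end{defn}

Thus $R'$ will pay at least as much as $R$ to move from the bundle $F(R)$ to the allocation $q(R')$. For utilities $v(q)-t$, this follows from the familiar inequality $v'(q')-v'(q)\geq v(q')-v(q)$, where $q$ and $q'$ are the allocations of $v$ and $v'$.

\begin{defn}
On a linked domain, $V^F$ is {\bf continuous} if, for every path and every sequence $\lambda_n\to\lambda$, some subsequence of $F(R_{\lambda_n})$ converges to a bundle in $V^F(R_\lambda)$.
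\end{defn}

\begin{lemma}\label{lem:compare}
Let $\D$ be an interval of $\rsc$. If $q(\cdot)$ is nondecreasing, and in particular if $F$ is monotone, then $F$ is weakly monotone. If $F$ is monotone, then $V^F$ is continuous if and only if (C) holds.
\end{lemma}

The third axiom is needed only when the range is not thin.

\begin{defn}
The mechanism $F$ is {\bf tangent} at $\lambda\in\,]0,1[$ along a path if there are sequences $\mu_n>\lambda$ and $a_n<b_n$ in $[0,1]$, all converging to $\lambda$, such that
\[F(R_\lambda)\,R_{a_n}\,F(R_{\mu_n})\quad\text{and}\quad F(R_{\mu_n})\,R_{b_n}\,F(R_\lambda).\]
Let $N(F)\subseteq Rn(F)$ consist of the bundles $F(R_\lambda)$, over all paths and all $\lambda\in\,]0,1[$ at which $F$ is not tangent.
\end{defn}

Tangency says that the ranking of the two assigned bundles switches somewhere near $\lambda$. It does not require either of the two types concerned to prefer her own bundle.

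\begin{theorem}\label{thm:nec}
Let $\D$ be linked and let $F$ be strategy-proof. Then $F$ is weakly monotone and $N(F)=\emptyset$. If $\D$ is an interval of $\rsc$ or has finite willingness to pay, then $V^F$ is continuous.
\end{theorem}

\subsection{Analysis of Strategy-proofness when $Rn(F)$ is Arbitrary}

The main step is the next lemma. As the report moves away from the truth along a path, the buyer's true utility may jump down, but it cannot jump up.

\begin{lemma}\label{lem:jump}
Let $\D$ be linked, $F$ weakly monotone and $V^F$ continuous. Fix a path and a representation $u$ of $R_0$, and put $f(\lambda)=u(F(R_\lambda))$. Then
\begin{equation}\label{eq:jump}
\limsup_{\mu\downarrow\lambda}f(\mu)\leq f(\lambda)\quad(\lambda<1),\qquad
f(\lambda)\leq\liminf_{\mu\uparrow\lambda}f(\mu)\quad(\lambda>0).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:last}
Let $f:[0,1]\to\mathbb{R}$ satisfy \eqref{eq:jump} and let $f(0)<c<f(1)$. Then there is $\lambda\in\,]0,1[$ such that $f(\lambda)=c$ and $f(\mu)>c$ for all $\mu>\lambda$.
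\end{lemma}

\begin{proof}
Let $\lambda=\sup\{\mu\mid f(\mu)\leq c\}$. The second inequality in \eqref{eq:jump} shows that the supremum is attained. So $f(\lambda)\leq c$ and $\lambda<1$. Since $f>c$ on $]\lambda,1]$, the first inequality gives $f(\lambda)\geq c$. Hence $f(\lambda)=c$ and $\lambda>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\D$ be linked, $F$ weakly monotone and $V^F$ continuous. If $F(R')\,P\,F(R)$ and $u$ represents $R$, then
\[\big]\,u(F(R)),\,u(F(R'))\,\big[\ \subseteq\ u(N(F))\ \subseteq\ u(Rn(F)).\]
Consequently $F$ is strategy-proof if $N(F)$ is thin. This is the case whenever $Rn(F)$ is thin, and in particular whenever $Rn(F)$ is countable.
\end{theorem}

\begin{proof}
Take the path from $R$ to $R'$ and a number $c$ in the displayed interval. By Lemmas \ref{lem:jump} and \ref{lem:last} there is $\lambda\in\,]0,1[$ such that $u(F(R_\lambda))=c$ and $F(R_\mu)\,P_0\,F(R_\lambda)$ for every $\mu>\lambda$. If $\mu>\lambda$, $a<b$ and $F(R_\lambda)\,R_a\,F(R_\mu)$, then (P2) gives $F(R_\lambda)\,P_b\,F(R_\mu)$. So $F$ is not tangent at $\lambda$, and $c\in u(N(F))$. The remaining assertions follow from Lemma \ref{lem:thin}.
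\end{proof}

Theorems \ref{thm:nec} and \ref{thm:main} and Lemma \ref{lem:compare} give the following characterization.

\begin{cor}\label{cor:char}
Let $\D$ be an interval of $\rsc$, or a linked domain with finite willingness to pay.
\begin{itemize}
\item[(i)] A mechanism $F$ is strategy-proof if and only if it is weakly monotone, $V^F$ is continuous and $N(F)$ is thin.
\item[(ii)] A mechanism $F$ with thin range is strategy-proof if and only if it is weakly monotone and $V^F$ is continuous.
\end{itemize}
On an interval of $\rsc$, weak monotonicity may be replaced by monotonicity of $F$, or by monotonicity of $q(\cdot)$ alone.
\end{cor}

Part (ii) contains Theorems 3.2 and 4.1 of \citet{Ga}. Theorem \ref{thm:main} also bounds the gain from misreporting. For $0<\alpha\leq1$, let $\mathcal{H}^\alpha(X)$ be the Hausdorff measure of $X$. It is the limit, as $\delta\downarrow0$, of the infimum of $\sum_i(\operatorname{diam}X_i)^\alpha$ over countable covers of $X$ by sets of diameter at most $\delta$.

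\begin{cor}\label{cor:holder}
Let $\D$ be linked, $F$ weakly monotone and $V^F$ continuous. If $u$ represents $R$ and $|u(x)-u(y)|\leq L\,d(x,y)^\alpha$ on $Rn(F)$, with $L>0$, then
\[u(F(R'))-u(F(R))\leq L\,\mathcal{H}^\alpha(Rn(F))\quad\text{for all }R'\in\D.\]
If every preference in $\D$ has a locally $\alpha$-H\"older representation, then every set with $\mathcal{H}^\alpha$-measure zero is thin. In that case $\mathcal{H}^\alpha(Rn(F))=0$ implies that $F$ is strategy-proof.
\end{cor}

\begin{proof}
Suppose the H\"older bound holds on $X$. Then $u$ maps a subset of $X$ of diameter $r$ into an interval of length $Lr^\alpha$. So $u(X)$ has outer Lebesgue measure at most $L\mathcal{H}^\alpha(X)$, and Theorem \ref{thm:main} gives the inequality. For the second assertion, cover $\Z$ by countably many sets on which a given representation is $\alpha$-H\"older. The image of an $\mathcal{H}^\alpha$-null set is then Lebesgue null, and Lemma \ref{lem:thin} applies.
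\end{proof}

\subsection{The Geometry in $\rsc$}

On a rich single-crossing domain, continuity and tangency can be replaced by one condition on the special preferences.

\begin{theorem}\label{thm:special}
Let $\D$ be an interval of $\rsc$. A mechanism $F:\D\to\Z$, with any range, is strategy-proof if and only if it is monotone and
\begin{equation}\label{eq:special}
\sigma(F(R),F(R^n))\to R\quad\text{whenever } R^n\to R\text{ in }\D\text{ and }F(R^n)\neq F(R)\text{ for all }n.
\end{equation}
\end{theorem}

For the utilities $\theta q-t$, the special preference of two bundles is the slope $\Delta t/\Delta q$. So \eqref{eq:special} reads $dt=\theta\,dq$, the differential form of Myerson's payment formula.

\begin{remark}
The envelope formula for an arbitrary smooth representation cannot replace \eqref{eq:special}. Example 4.1 of \citet{Ga} has utilities $\theta q-t$ with $\theta\in[1,2]$ and the monotone mechanism $F(\theta)=(\frac{\theta-1}{3},\theta-1)$, which is not strategy-proof. The same preferences are represented by $\big(\theta q-t-(\theta-1)(\theta-\frac13)\big)^3$. This function and its derivative in $\theta$ vanish at $F(\theta)$, so the envelope formula holds. (Compare the discussion of smooth single crossing in \citealp[Chapter 4]{Mi}.) Condition \eqref{eq:special} detects the failure, because every special preference equals $\frac13$.
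\end{remark}

\section{Analysis of the Ranges for which the Two Axioms Suffice}\label{sec:range}

In this section we work in Goswami's model. We call a mechanism {\bf admissible} if it is monotone and satisfies (C). The first theorem shows that thinness is the exact condition on each domain.

\begin{theorem}\label{thm:exact}
Let $\D$ be an interval of $\rsc$, and let $X$ be the range of an admissible mechanism on $\D$. The following are equivalent.
\begin{itemize}
\item[(a)] Every admissible mechanism on $\D$ with range $X$ is strategy-proof.
\item[(b)] $X$ is thin for $\D$.
\item[(c)] $X$ is totally disconnected and is the range of a strategy-proof mechanism on $\D$.
\end{itemize}
\end{theorem}

\begin{example}[A thin range of positive length]
Consider the utilities $\theta q-t$, $\theta>0$, and a Cantor set $C\subseteq[\frac12,1]$ of positive Lebesgue measure. Let $q(\theta)$ be the smallest of the points of $C$ nearest to $\theta$, and let $t(\theta)=q(\theta)^2/2$. Since $\theta q-q^2/2=\theta^2/2-(\theta-q)^2/2$, this mechanism is strategy-proof. Its range $\{(c^2/2,c)\mid c\in C\}$ is totally disconnected, so it is thin by Theorem \ref{thm:exact}.
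\end{example}

Thinness depends on the domain. The second theorem identifies the sets of bundles for which the axioms suffice whatever the domain. A Cantor set is any set homeomorphic to the middle-thirds set.

\begin{theorem}\label{thm:cantor}
For $X\subseteq[0,\infty[\,\times[0,1]$ the following are equivalent.
\begin{itemize}
\item[(a)] On every rich single-crossing domain, every admissible mechanism with $Rn(F)\subseteq X$ is strategy-proof.
\item[(b)] $X$ contains no ordered Cantor set.
\end{itemize}
Moreover, for every $\alpha\in\,]0,1]$ there is a rich single-crossing domain of quasilinear, locally $\alpha$-H\"older utilities that carries an admissible mechanism which is not strategy-proof and whose range is totally disconnected with finite $\mathcal{H}^\alpha$-measure.
\end{theorem}

Thus Corollary \ref{cor:holder} is sharp for every $\alpha$. Since ordered Cantor sets can have Hausdorff dimension zero, no bound on the dimension of the range works for all domains.

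\begin{remark}
Among subsets $\D$ of $\rsc$ with at least two members, taken with the relative topology, sufficiency holds only for intervals, even for mechanisms with two bundles. Suppose that $R'\prec R^*\prec R''$, where $R',R''\in\D$ and $R^*\notin\D$. Choose $x<y$ with $yP'x$, and assign $x$ below $R^*$ and $y$ above it. This mechanism is monotone and locally constant, so it satisfies (C). But $R'$ gains by reporting $R''$.
\end{remark}

\section{Thin Ranges for Restricted Classical Preferences}\label{sec:res}

Utilities such as $q(\theta-t)$ and $q\sqrt{\theta-t}$ ignore the payment when $q=0$. To cover them, \citet[Section 5]{Ga} introduces {\bf restricted classical} preferences. Such a preference $R$ is defined and continuous on $[0,t_R]\times[0,1]$, for a payment bound $t_R>0$. It decreases strictly in $t$ when $q>0$ and increases strictly in $q$ when $t<t_R$. All bundles with $q=0$ or $t=t_R$ are indifferent to $(0,0)$, and so they are the worst bundles.

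We use two properties of his rich single-crossing domains $\rrc$ of such preferences. First, $R\mapsto t_R$ is an order isomorphism onto $]0,\infty[$. Second, higher preferences cut lower ones from above. Writing $t_y$ and $q_y$ for the coordinates of $y$, this means that
\begin{equation}\label{eq:cut}
R\prec R',\quad x<y,\quad t_y<t_R,\quad xR'y\qquad\Longrightarrow\qquad xRy.
\end{equation}

A mechanism is now required to satisfy $t(R)\leq t_R$. It is {\bf restricted strategy-proof} if $F(R)\,R\,F(R')$ whenever $t(R')\leq t_R$. Monotonicity and (C) are as before, with $V^F(R)\subseteq[0,t_R]\times[0,1]$. We extend a representation $u_R$ continuously to $\Z$ by putting $u_R(t,q)=u_R(0,0)$ for $t>t_R$. We call $X$ thin if no $u_R(X)$ contains a nondegenerate interval.

\begin{prop}\label{prop:res}
Let $F$ be a monotone mechanism on an interval of $\rrc$ that satisfies (C). If $Rn(F)$ is thin, and in particular if it is countable, then $F$ is restricted strategy-proof.
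\end{prop}

This extends the sufficiency part of Proposition 5.1 of \citet{Ga}, which assumes a finite range.

\section{Concluding Remarks}\label{sec:con}

On a linked domain, weak monotonicity and continuity of $V^F$ force any gain from misreporting to be built up through a whole interval of utility levels. A thin range has no room for such an interval, and tangency excludes it for the other ranges. On rich single-crossing domains, thinness is also necessary in the sense of Theorem \ref{thm:exact}. We do not claim this necessity for general linked domains.

With several buyers and private values, dominant-strategy incentive compatibility is checked for one buyer at a time, with the other reports held fixed. Our characterizations apply to each of these one-buyer mechanisms. So it is the menu facing a buyer at given reports of the others that needs to be thin, and not the whole range of the auction.

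\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:linked}]
Let $W(x,y)=\{R\in\rsc\mid xPy\}$. If $x,y$ are diagonal, this is an open ray by \eqref{eq:order}. Otherwise it is empty or all of $\rsc$. Given $R\in W(x,y)$, choose $R'\prec R\prec R''$ in $W(x,y)$. By continuity of $R'$ and $R''$, both belong to $W(x',y')$ for all $(x',y')$ near $(x,y)$. Then $[R',R'']\subseteq W(x',y')$. This proves the first assertion, and with it (P1).

For (P2), note that the homeomorphism $\lambda\mapsto R_\lambda$ is strictly monotone. Let $yP_0x$ and $xR_ay$. Two preferences disagree about $x$ and $y$, so these bundles are diagonal. By \eqref{eq:order}, $\sigma(x,y)=R_c$ for some $c\in\,]0,a]$. If $b>a$, then $R_b$ and $R_0$ lie strictly on opposite sides of $R_c$. Hence $xP_by$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $x=F(R)$, $y=(t,q(R'))$ and $yIx$. If $q(R')=q(R)$, then $y=x$. If $q(R')>q(R)$, then $x<y$ and $\sigma(x,y)=R\prec R'$. If $q(R')<q(R)$, then $y<x$ and $R'\prec R=\sigma(x,y)$. In the last two cases \eqref{eq:order} gives $yP'x$. So $F$ is weakly monotone.

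Every real sequence has a monotone subsequence, so (C) implies continuity of $V^F$. Conversely, let $F$ be monotone and $V^F$ continuous. A nonconstant monotone sequence $R^n\to R$ lies on the path from $R^1$ to $R$. So a subsequence of $F(R^n)$ converges to a bundle in $V^F(R)$. Since $F(R^n)$ is monotone in both coordinates, the whole sequence converges to that bundle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $y=(t,q(R'))$ and $y\,I\,F(R)$. Since $F(R)\,R\,F(R')$, we have $y\,R\,F(R')$, and so $t\leq t(R')$. Then $y\,R'\,F(R')\,R'\,F(R)$. This is weak monotonicity. For tangency, take any sequence $\mu_n$ decreasing strictly to $\lambda$, with $a_n=\lambda$ and $b_n=\mu_n$.

Now let $\lambda_n\to\lambda$ along a path. We first show that the payments $t(R_{\lambda_n})$ are bounded. On an interval of $\rsc$ they lie between $t(R_0)$ and $t(R_1)$, because $F$ is monotone. Under finite willingness to pay, choose $T$ with $F(R_\lambda)\,P_\lambda\,(T,q)$ for all $q$. By (P1) and compactness of $Q$, for all $\mu$ near $\lambda$ we have $F(R_\lambda)\,P_\mu\,(T,q)$ for all $q$. For these $\mu$,
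\[F(R_\mu)\,R_\mu\,F(R_\lambda)\,P_\mu\,(T,q(R_\mu)),\]
and so $t(R_\mu)<T$.

Hence a subsequence of $F(R_{\lambda_n})$ converges to some bundle $z$. We have $F(R_\lambda)\,R_\lambda\,F(R_{\lambda_n})$ and $F(R_{\lambda_n})\,R_{\lambda_n}\,F(R_\lambda)$. By (P1), weak preferences are preserved in the limit. Therefore $z\,I_\lambda\,F(R_\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jump}]
Suppose that one of the inequalities fails at $\lambda$. Then for some $\eta>0$ there is a sequence $\mu_n\to\lambda$ of one of two kinds:
\begin{itemize}
\item $\mu_n>\lambda$ and $f(\mu_n)\geq f(\lambda)+\eta$. In this case put $(a_n,b_n)=(\lambda,\mu_n)$.
\item $\mu_n<\lambda$ and $f(\lambda)\geq f(\mu_n)+\eta$. In this case put $(a_n,b_n)=(\mu_n,\lambda)$.
\end{itemize}
Let $x_n=F(R_{a_n})$ and $y_n=F(R_{b_n})$. One of these sequences is constant and equal to $F(R_\lambda)$. By continuity of $V^F$, after passing to a subsequence we have
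\[x_n\to x,\qquad y_n\to y,\qquad x\,I_\lambda\,y,\qquad y\,P_0\,x.\]

Choose $\epsilon>0$ with $(y+\epsilon)P_0x$. Since $xI_\lambda y$, we also have $xP_\lambda(y+\epsilon)$ and $yP_\lambda(x+\epsilon)$. By (P1) we can fix $n$ so large that, writing $a=a_n<b=b_n$,
\begin{equation}\label{eq:three}
(y_n+\epsilon)\,P_0\,x_n,\qquad x_n\,P_a\,(y_n+\epsilon),\qquad y_n\,P_b\,(x_n+\epsilon).
\end{equation}
The first of these relations implies
\begin{equation}\label{eq:zero}
(y_n+\delta)\,P_0\,x_n\quad\text{and}\quad y_n\,P_0\,(x_n+\delta)\qquad\text{for all }\delta\in[0,\epsilon].
\end{equation}

\noindent{\bf Case (i): $y_nR_ax_n$.} By the second relation in \eqref{eq:three} and continuity of $R_a$, there is $\delta\in[0,\epsilon]$ with $(y_n+\delta)I_ax_n$. The bundle $y_n+\delta$ has allocation $q(R_b)$, and $x_n=F(R_a)$. So weak monotonicity gives $(y_n+\delta)R_bx_n$. On the other hand, \eqref{eq:zero}, the relation $x_nR_a(y_n+\delta)$ and (P2) give $x_nP_b(y_n+\delta)$. These two conclusions are incompatible.

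\medskip
\noindent{\bf Case (ii): $x_nP_ay_n$.} Since $y_nP_0x_n$, (P2) gives $x_nP_by_n$. By the third relation in \eqref{eq:three} and continuity of $R_b$, there is $\delta\in[0,\epsilon]$ with $(x_n+\delta)I_by_n$. The bundle $x_n+\delta$ has allocation $q(R_a)$, and $y_n=F(R_b)$. So weak monotonicity gives $(x_n+\delta)R_ay_n$. Now \eqref{eq:zero} and (P2) give $(x_n+\delta)P_by_n$, contrary to the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:special}]
Let $F$ be strategy-proof. Then it is monotone. If $F(R^n)\neq F(R)$, the two incentive constraints and \eqref{eq:order} place $\sigma(F(R),F(R^n))$ weakly between $R$ and $R^n$. This gives \eqref{eq:special}.

Conversely, let $F$ be monotone and satisfy \eqref{eq:special}. We first check (C). If $R^n\to R$ is monotone, then $F(R^n)$ is monotone and lies between $F(R^1)$ and $F(R)$. So it converges to some $z$. If $F(R^n)=F(R)$ infinitely often, then $z=F(R)$. Otherwise, for large $n$, the bundles $F(R^n)$ and $F(R)$ are indifferent under preferences that converge to $R$. Lemma \ref{lem:linked} then gives $z\,I\,F(R)$.

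Next fix a path, a point $\lambda\in\,]0,1[$ and a sequence $\mu_n$ decreasing strictly to $\lambda$. If $F(R_{\mu_n})=F(R_\lambda)$ infinitely often, tangency at $\lambda$ is immediate. Otherwise, since $R_\lambda$ is interior to the path, \eqref{eq:special} shows that for large $n$ we have $\sigma(F(R_\lambda),F(R_{\mu_n}))=R_{a_n}$ with $a_n\to\lambda$. Put $b_n=a_n+1/n$. The bundle $F(R_{\mu_n})$ is the larger of the two if the path increases, and the smaller if it decreases. In both cases \eqref{eq:order} gives $F(R_{\mu_n})\,P_{b_n}\,F(R_\lambda)$. So $F$ is tangent at $\lambda$.

Thus $N(F)=\emptyset$, and Lemma \ref{lem:compare} and Theorem \ref{thm:main} show that $F$ is strategy-proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Strategy-proof mechanisms on $\D$ are admissible, by Theorem \ref{thm:nec} and Lemma \ref{lem:compare}. We use the following claim twice.

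\begin{claim}\label{cl:arc}
If $F$ is strategy-proof and $Rn(F)$ is not thin, then the restriction of $F$ to some interval $[A,B]\subseteq\D$ is continuous and nonconstant.
\end{claim}

To prove the claim, choose $R\in\D$, with representation $u$, such that $u(Rn(F))$ contains a nondegenerate interval. Put $f=u\circ F$. Suppose that $R\prec R'\prec R''$ and $F(R')\neq F(R'')$. Strategy-proofness gives $R'\precsim\sigma(F(R'),F(R''))$, so $F(R')\,P\,F(R'')$ by \eqref{eq:order}. Thus $f$ is nonincreasing above $R$. In the same way it is nondecreasing below $R$.

A finite union of nowhere dense sets is nowhere dense. So the values that $f$ takes strictly on one side of $R$ are dense in some nondegenerate interval $J$. Choose $A\prec B$ on that side such that $f(A)$ and $f(B)$ are distinct points of $J$. Since $f$ is monotone on that side, $f([A,B])$ is dense in the interval between $f(A)$ and $f(B)$. A monotone function with this property has no jumps. So $f$ is continuous on $[A,B]$.

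Let $R'\in[A,B]$, and let $z$ be a one-sided limit of $F$ at $R'$ from within $[A,B]$. Then $z\,I'\,F(R')$ by (C), and $z\,I\,F(R')$ by continuity of $f$. Two distinct preferences cannot both be indifferent between two distinct bundles. Since $R'\neq R$, we get $z=F(R')$. This proves the claim.

\medskip
\noindent{\bf (b) implies (a) and (c).} Statement (a) follows from Lemma \ref{lem:compare} and Theorem \ref{thm:main}. In particular, $X$ is the range of a strategy-proof mechanism. Suppose that a connected subset of $X$ contains two distinct bundles. At most one preference is indifferent between them, so some $R\in\D$ is not. Then $u_R(X)$ contains a nondegenerate interval, contrary to (b).

\medskip
\noindent{\bf (c) implies (b).} Let $F$ be strategy-proof with range $X$. If $X$ were not thin, Claim \ref{cl:arc} would give a connected subset $F([A,B])$ of $X$ with more than one point.

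\medskip
\noindent{\bf (a) implies (b).} Let $F$ be admissible with range $X$. By (a) it is strategy-proof. Suppose that $X$ is not thin, and take $[A,B]$ from Claim \ref{cl:arc}. By continuity we can choose $A\prec R^1\prec R^2\prec R^3\prec B$ with $F(R^1)<F(R^2)$. Let $h$ be an increasing homeomorphism of $\D$ that is the identity outside $]A,B[$ and satisfies $h(R^3)=R^1$.

The mechanism $G=F\circ h$ is monotone and has range $X$. Its restriction to $[A,B]$ is continuous, and it equals $F$ outside $]A,B[$. A monotone sequence is eventually inside $[A,B]$ or eventually outside it, so $G$ satisfies (C). Now $\sigma(F(R^1),F(R^2))\precsim R^2\prec R^3$, because $F$ is strategy-proof. Therefore $R^3$ strictly prefers $F(R^2)\in Rn(G)$ to $G(R^3)=F(R^1)$. This contradicts (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cantor}]
{\bf (b) implies (a).} Let $F$ be admissible but not strategy-proof, with $Rn(F)\subseteq X$. By Theorem \ref{thm:main}, $Rn(F)$ is uncountable.

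Consider a point in the closure of $Rn(F)$ but not in $Rn(F)$. It is the limit of $F(R^n)$ for a strictly monotone sequence $R^n$. So it is a one-sided limit of $F$ at a discontinuity, or the limit of $F$ at an end of $\rsc$. As $F$ is monotone, there are only countably many such points. Thus $Rn(F)$ is a closed set minus a countable set, and so it is Borel. Every uncountable Borel subset of the plane contains a Cantor set \citep[Theorem 13.6]{Ke}. This Cantor set is ordered because $Rn(F)$ is, so (b) fails.

\medskip
\noindent{\bf (a) implies (b).} Let $K\subseteq X$ be an ordered Cantor set. Then $K=\{(g(c),c)\mid c\in C\}$, where $C\subseteq[0,1]$ is a Cantor set and $g$ is continuous and strictly increasing. We construct a counterexample to (a) in three steps.

\medskip
\noindent{\bf Step 1: the domain.} Let $m:[0,1]\to[0,1]$ be the distribution function of an atomless probability measure carried by $C$. It is continuous and nondecreasing, and $m(0)=0$. It is constant on each component of $[0,1]\setminus C$, so $m(C)=[0,1]$. Put
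\[\phi(q)=q+m(q),\qquad\tau(q)=q+\int_0^qm(r)\,dr.\]
Define $\psi$ on $g(C)$ by $\psi(g(c))=\tau(c)$. Extend it affinely across the gaps of $g(C)$, and with slope one beyond the extreme points of $g(C)$. Then $\phi$ and $\psi:[0,\infty[\,\to\mathbb{R}$ are continuous and strictly increasing. Consider the utilities
\[u_\theta(t,q)=\theta\phi(q)-\psi(t),\qquad\theta>0.\]
For a diagonal pair, the equation $\theta\Delta\phi=\Delta\psi$ has exactly one solution $\theta>0$. So these utilities form a rich single-crossing domain, ordered by $\theta$.

\medskip
\noindent{\bf Step 2: an admissible mechanism.} Put $s(\theta)=\min\{1,\max\{0,\theta-1\}\}$ and
\[c(\theta)=\min\{c\in C\mid m(c)=s(\theta)\},\qquad F(\theta)=(g(c(\theta)),c(\theta)).\]
Then $F$ is monotone and $Rn(F)\subseteq K$. Let $\theta_n\to\theta$ be monotone. Then $c(\theta_n)$ converges to some $c'\in C$ with $m(c')=s(\theta)$, and $F(\theta_n)\to(g(c'),c')$. If $\theta\notin[1,2]$, then $c(\cdot)$ is constant near $\theta$, and so $c'=c(\theta)$. If $\theta\in[1,2]$, then $m$ equals $\theta-1$ between $c'$ and $c(\theta)$. Hence
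\[\phi(c')-\phi(c(\theta))=c'-c(\theta),\qquad\tau(c')-\tau(c(\theta))=\theta\,(c'-c(\theta)).\]
In both cases $u_\theta(g(c'),c')=u_\theta(F(\theta))$. So (C) holds.

\medskip
\noindent{\bf Step 3: a profitable misreport.} For $c\in C$ we have $u_1(g(c),c)=m(c)-\int_0^cm(r)\,dr$. Therefore
\[u_1(F(1))=0<1-\int_0^{c(2)}m(r)\,dr=u_1(F(2)).\]
The inequality holds because $m$ is continuous, $m\leq1$ and $m(0)=0$. So (a) fails.

\medskip
\noindent{\bf The last assertion.} For $\alpha<1$, let $C$ be the symmetric self-similar Cantor set in $[0,1]$ with two pieces of ratio $2^{-1/\alpha}$, and let $m$ be its Cantor function. At stage $n$ the set is covered by $2^n$ intervals of length $2^{-n/\alpha}$, each of mass $2^{-n}$. So $\mathcal{H}^\alpha(C)\leq1$. An interval of length at most $2^{-n/\alpha}$ meets at most two of them, so $m$ is $\alpha$-H\"older. For $\alpha=1$, take a Cantor set $C\subseteq[0,1]$ of positive Lebesgue measure, and normalized Lebesgue measure on it. Then $\mathcal{H}^1(C)\leq1$ and $m$ is Lipschitz.

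In either case, carry out Steps 1--3 with $g=\tau$ and $\psi(t)=t$. The utilities $\theta(q+m(q))-t$ are quasilinear and locally $\alpha$-H\"older. The range lies in the Cantor set $\{(\tau(c),c)\mid c\in C\}$. This set has finite $\mathcal{H}^\alpha$-measure because $\tau$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:res}]
Fix $R$ in the domain, with extended representation $u$.

\begin{claim}\label{cl:res}
Let $xI'y$, where $t_x\leq t_y\leq t_{R'}$ and $q_x\leq q_y$. Then $u(x)\geq u(y)$ if $R\precsim R'$, and $u(y)\geq u(x)$ if $R'\precsim R$.
\end{claim}

We may assume that $R\neq R'$ and $x\neq y$. Observe that if $q_y>0$ and $t_y<t_{R'}$, then $x<y$. Indeed, strict monotonicity of $R'$ then prevents $x$ and $y$ from sharing a coordinate.

Let $R\prec R'$. If $q_y=0$ or $t_y\geq t_R$, then $y$ minimizes $u$. Otherwise $x<y$, and \eqref{eq:cut} gives $u(x)\geq u(y)$.

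Let $R'\prec R$. If $q_x=0$, then $x$ minimizes $u$. If $t_x=t_{R'}$, then $t_x=t_y<t_R$, and so $u(y)\geq u(x)$. In the remaining case $R'$ strictly prefers $x$, and hence $y$, to $(0,0)$. So $q_y>0$, $t_y<t_{R'}$ and $x<y$. Suppose that $xPy$. For small $\delta>0$ we have $x+\delta<y$ and $(x+\delta)Py$. Applying \eqref{eq:cut} with the two preferences interchanged gives $(x+\delta)R'y$. Then $xP'y$, contrary to $xI'y$. This proves the claim.

\medskip
Now let $(R_\lambda)$ be a homeomorphism from $[0,1]$ onto the interval between $R_0=R$ and another preference $R_1$ in the domain. Put $f(\lambda)=u(F(R_\lambda))$. By (C), the one-sided limits $z^-$ and $z^+$ of $\mu\mapsto F(R_\mu)$ at $\lambda$, where defined, are indifferent to $F(R_\lambda)$ under $R_\lambda$.

If $R\prec R_1$, then $R\precsim R_\lambda$, and the bundles $z^-,F(R_\lambda),z^+$ are weakly increasing in both coordinates. If $R_1\prec R$, then $R_\lambda\precsim R$, and they are weakly decreasing. In both cases Claim \ref{cl:res} gives $u(z^-)\geq f(\lambda)\geq u(z^+)$, which is \eqref{eq:jump}. If $f(1)>f(0)$, Lemma \ref{lem:last} shows that $u(Rn(F))$ contains $]f(0),f(1)[$, contrary to thinness. Hence $u(F(R))\geq u(F(R_1))$ for every $R_1$, and $F$ is restricted strategy-proof.
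\end{proof}

\end{document}
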